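# A Short Proof of the Error Bound for Homogeneous Kernel Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**—The homogeneous kernel map of Vedaldi and Zisserman [1] represents an additive kernel by $n$ explicit features per histogram bin. Their main theorem bounds its error independently of the number of bins, with root-exponential decay in $n$ for smooth kernels such as $\chi^2$ and polynomial decay for the intersection kernel. We prove this theorem by summing one geometric series and applying one identity for the hyperbolic cosine, with no case distinction. The argument: (i) uses the same map and hypotheses; (ii) improves the exponent of the root-exponential rate by a factor $\sqrt2$; and (iii) gives the exact order of the error of this map for the $\chi^2$ and intersection kernels. The finite-order bounds of [1] are recovered with their original constants.

**Index Terms**—Additive kernels, explicit feature maps, approximation error, Poisson summation.

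## 1 INTRODUCTION

An explicit feature map lets a linear learning algorithm stand in for a kernel method. For histograms, a convenient way to build one is to encode each bin separately. Since a histogram may have thousands of bins, one must then check that the individual errors do not accumulate. Vedaldi and Zisserman [1] proved that they do not for the *homogeneous kernel map*, and estimated how fast the total error vanishes as features are added.

The obstacle in proving this is that the map approximates a decaying function of $\lambda=\log(y/x)$ by a periodic one, where $x$ and $y$ are the two values of a bin. The difference between the two functions cannot be uniformly small. In [1] the bins are therefore divided into two classes according to the size of $|\lambda|$, and each class has its own estimate.

We show that this division is unnecessary. The error only needs to be small *relative to* $\cosh(\gamma\lambda/2)$, where $\gamma$ is the degree of homogeneity, because this factor turns the geometric mean of $x^\gamma$ and $y^\gamma$ into their arithmetic mean. Such a relative bound holds on the whole line and is easy to prove.

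**Related work.** The closest work is [1], whose proof is the only earlier one we know for this theorem. We retain its construction, its use of Poisson summation, and its two elementary estimates of the spectral tail. The construction itself builds on Hein and Bousquet [2] and is related to the random features of Rahimi and Recht [3].

Our estimate of the periodization error adapts a classical idea from the analysis of the trapezoidal rule, surveyed by Trefethen and Weideman [4]. There too, exponentially small aliases are summed as a geometric series and balanced against a truncation error. Barnett *et al.* [5] bound aliasing and truncation for stationary kernels on a bounded domain. Chum [6] designs feature maps by linear programming, and the idea of assessing a homogeneous map by a weighted maximum of its error in $\lambda$ is also used there.

Other guarantees concern different maps. Li *et al.* [7] give two expansions of the $\chi^2$ kernel, and obtain a dimension-free $O(1/n)$ bound for one of them by the Cauchy–Schwarz inequality. Abdullah *et al.* [8] embed $D$-bin histograms under the $\chi^2$ and Jensen–Shannon (JS) divergences, with additive error $\eta$, in $O(D^2\eta^{-1}\log(D/\eta))$ dimensions.

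**Contributions and overview.** Sect. 2 defines the map. Sect. 3 states the error bound and the resulting rates. Sect. 4 recovers the statements of [1] in their original form, compares the two proofs, and gives matching lower bounds. All proofs are in Sect. 6. The proof of the main theorem and its rates is Sect. 6.1, and does not depend on Sect. 4.

## 2 HOMOGENEOUS KERNELS AND THEIR FEATURE MAPS

This section fixes the setting, which is that of [1].

**Homogeneous kernels.** Let $\gamma>0$. A $\gamma$-homogeneous kernel has the form

$$k(x,y)=(xy)^{\gamma/2}\,\mathcal K(\log y-\log x),\qquad x,y>0, \tag{1}$$

and vanishes when $xy=0$. Its *signature* $\mathcal K$ is real, even, continuous, and positive definite. Its additive extension to histograms $\mathbf x,\mathbf y\in[0,\infty)^D$ is $K(\mathbf x,\mathbf y)=\sum_l k(\mathbf x_l,\mathbf y_l)$. A histogram is *normalized* if $\sum_l\mathbf x_l^\gamma=1$.

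The decay hypothesis on the signature is

$$|\mathcal K(\lambda)|\le Ae^{-\alpha|\lambda|},\qquad A,\alpha>0. \tag{2}$$

(The absolute value is implicit in [1], whose examples have positive signatures.) The *spectrum*

$$\kappa(\omega)=\frac1{2\pi}\int_{\mathbb R}e^{i\omega\lambda}\mathcal K(\lambda)\,d\lambda \tag{3}$$

is even, and it is non-negative by positive definiteness.

**Homogeneous kernel map.** Fix an odd order $n$ and a period $\Lambda>0$. Put $L=2\pi/\Lambda$ and $\hat\kappa_j=L\kappa(jL)$, which is the uniform window of [1]. The map is defined by $\hat\Psi(0)=0$ and

$$\hat\Psi(x)=x^{\gamma/2}\Big(\sqrt{\hat\kappa_0},\ \big[\sqrt{2\hat\kappa_j}\cos(jL\log x),\ \sqrt{2\hat\kappa_j}\sin(jL\log x)\big]_{1\le j<n/2}\Big). \tag{4}$$

The vector $\hat\Psi(\mathbf x)$ concatenates the features of the $D$ bins. By the subtraction formula for the cosine, $\langle\hat\Psi(x),\hat\Psi(y)\rangle$ is again of the form (1), with signature

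$$\hat{\mathcal K}(\lambda)=\sum_{|j|<n/2}\hat\kappa_je^{-ijL\lambda}. \tag{5}$$

We write

$$\epsilon=\mathcal K-\hat{\mathcal K},\qquad \tau=\sum_{|j|>n/2}\hat\kappa_j$$

for the signature error and the discarded spectral mass.

**Poisson summation.** If (2) holds and $\tau<\infty$, then

$$\sum_{m\in\mathbb Z}\mathcal K(\lambda+m\Lambda)=\sum_{j\in\mathbb Z}\hat\kappa_je^{-ijL\lambda}. \tag{6}$$

Indeed, both series converge uniformly on $[0,\Lambda]$, so both sides are continuous and $\Lambda$-periodic. Their Fourier coefficients agree, since those of the left side are $\Lambda^{-1}\int_{\mathbb R}e^{ijL\lambda}\mathcal K(\lambda)\,d\lambda=\hat\kappa_j$.

## 3 APPROXIMATION ERROR ANALYSIS

The quantity to be bounded is

$$E=\sup\big|K(\mathbf x,\mathbf y)-\langle\hat\Psi(\mathbf x),\hat\Psi(\mathbf y)\rangle\big|,$$

where the supremum runs over *all dimensions* $D$ and all normalized histograms $\mathbf x,\mathbf y$. The results of this section are proved in Sect. 6.1. The first removes the dimension from the problem.

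**Lemma 1.** *If $|\epsilon(\lambda)|\le c\cosh(\gamma\lambda/2)$ for all real $\lambda$, then $E\le c$.*

Applying it to (6) gives the main result.

**Theorem 2.** *Assume (2) and $\tau<\infty$, and let $a=\min\{\alpha,\gamma/2\}$. For every odd $n$ and every $\Lambda>0$,*

$$\boxed{E\le\frac{2A}{e^{a\Lambda}-1}+\tau.} \tag{7}$$

### 3.1 Rates of convergence

A longer period reduces the first term of (7) but narrows the band of frequencies covered by the $n$ features. Balancing the two effects gives the rates.

**Corollary 3.** *Assume (2).*

*(i) If $\kappa(\omega)\le Be^{-\beta|\omega|}$ with $\beta>0$, then the period $\Lambda=\sqrt{\pi\beta n/a}$ gives*

$$E\le\frac{2A+2B/\beta}{e^{\sqrt{\pi a\beta n}}-1}.$$

*(ii) If $\kappa(\omega)\le B|\omega|^{-\beta}$ with $\beta>1$, and $n\ge3$, then the period $\Lambda=(\beta-1)(\log n)/a$ gives*

$$E=O\big((n/\log n)^{1-\beta}\big).$$

The rate in (ii) is that of [1]. In case (i), the rate of [1] is $O(e^{-\sqrt{\pi a\beta(n+1)/2}})$. Ours implies it because $n\ge(n+1)/2$, and has an exponent asymptotically $\sqrt2$ times as large.

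### 3.2 Examples

Take $\gamma=1$. The signatures and spectra below are tabulated in [1, Fig. 1].

**$\chi^2$ kernel.** Here $\mathcal K(\lambda)=\operatorname{sech}(\lambda/2)$ and $\kappa(\omega)=\operatorname{sech}(\pi\omega)$. We may take $A=B=2$, $\alpha=1/2$, and $\beta=\pi$. With $\Lambda=\pi\sqrt{2n}$,

$$E\le\frac{4+4/\pi}{e^{\pi\sqrt{n/2}}-1}.$$

**JS kernel.** Here $0\le\mathcal K(\lambda)\le(2+|\lambda|)e^{-|\lambda|/2}$ and $\kappa(\omega)\le3e^{-\pi|\omega|}$. For any fixed $0<\alpha<1/2$, the period $\Lambda=\pi\sqrt{n/\alpha}$ gives $E=O(e^{-\pi\sqrt{\alpha n}})$.

**Intersection kernel.** Here $\mathcal K(\lambda)=e^{-|\lambda|/2}$ and $\kappa(\omega)=2/(\pi(1+4\omega^2))$. We may take $A=1$, $\alpha=1/2$, $B=1/(2\pi)$, and $\beta=2$. The period $\Lambda=2\log n$ gives $E=O((\log n)/n)$.

## 4 COMPARISON WITH OTHER BOUNDS

**The original statement.** In [1] the error is expressed through the two quantities

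$$\epsilon_0=\sup_{|\lambda|\le\Lambda/2}|\epsilon(\lambda)|,\qquad \epsilon_1=\sup_{\lambda\in\mathbb R}|\epsilon(\lambda)|.$$

Neither is needed in Sect. 3, but the statements about them follow from the same ingredients (Sect. 6.2).

**Lemma 4.** *Without any decay assumption,*

$$E\le\max\{\epsilon_0,\ 2\epsilon_1e^{-\gamma\Lambda/4}\}. \tag{8}$$

*Under the hypotheses of Theorem 2,*

$$\epsilon_0\le\frac{2Ae^{-\alpha\Lambda/2}}{1-e^{-\alpha\Lambda}}+\tau,\qquad \epsilon_1\le A\,\frac{1+e^{-\alpha\Lambda}}{1-e^{-\alpha\Lambda}}. \tag{9}$$

Inequality (8) implies [1, Lemma 3], which has $2\epsilon_0$ in place of $\epsilon_0$. Inserting the tail estimates (13) and (14) below into (9) gives exactly the constants of [1, Lemma 4].

**The original proof.** The argument of [1] estimates the periodization error once inside the central period and once outside it. It then sorts the bins according to whether $|\log(y/x)|\le\Lambda/2$, and uses a further estimate to show that the outer bins have a small geometric mean. In Sect. 6.1 the single inequality (12) replaces the two periodization estimates, and the identity (10) replaces the treatment of the two classes of bins.

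Removing the split is also what improves the rate. The split charges the worst error $\epsilon_1$ from $|\lambda|=\Lambda/2$ onwards, although the nearest spurious copy of $\mathcal K$ peaks only at $|\lambda|=\Lambda$. It therefore yields $e^{-a\Lambda/2}$ where (7) has $e^{-a\Lambda}$.

**Lower bounds.** The next lemma, also proved in Sect. 6.2, shows how little the short argument gives away. It concerns the map (4), not arbitrary feature maps.

**Lemma 5.** *(i) $E=\sup_\lambda|\epsilon(\lambda)|/\cosh(\gamma\lambda/2)$.*

*(ii) In Theorem 2, suppose that $\mathcal K(0)=1$, $\alpha\ge\gamma/2$, and $e^{a\Lambda}\ge2A$. Then the right side of (7) is at most $(1+32A)E$.*

*(iii) For $\gamma=1$, $\inf_\Lambda E$ is $\Theta(e^{-\pi\sqrt{n/2}})$ for the $\chi^2$ kernel and $\Theta((\log n)/n)$ for the intersection kernel.*

## 5 SUMMARY

The worst error of the homogeneous kernel map on normalized histograms is its signature error measured relative to $\cosh(\gamma\lambda/2)$. The copies of the signature introduced by periodization are bounded by a small multiple of this same function. Together these facts give the theorem of Vedaldi and Zisserman without a case analysis, and with the sharp rates for the $\chi^2$ and intersection kernels.

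## 6 PROOFS

### 6.1 The error bound and its rates

*Proof of Lemma 1:* For $x,y>0$ and $\lambda=\log(y/x)$,

$$(xy)^{\gamma/2}\cosh(\gamma\lambda/2)=\frac{x^\gamma+y^\gamma}{2}. \tag{10}$$

The error $(xy)^{\gamma/2}|\epsilon(\lambda)|$ of one bin is thus at most $c\,(x^\gamma+y^\gamma)/2$. This bound also holds when $xy=0$, since the error is then zero. Summing over the bins of two normalized histograms gives $c$. □

*Proof of Theorem 2:* By (5) and (6),

$$\epsilon(\lambda)=\sum_{|j|>n/2}\hat\kappa_je^{-ijL\lambda}-\sum_{m\ne0}\mathcal K(\lambda+m\Lambda). \tag{11}$$

Let $0<b\le\alpha$. By (2), $|\mathcal K(u)|$ is at most both $Ae^{-bu}$ and $Ae^{bu}$ for every real $u$. Hence $|\mathcal K(\lambda\pm m\Lambda)|\le Ae^{\mp b\lambda}e^{-bm\Lambda}$, and summing over $m\ge1$ gives, for all real $\lambda$,

$$|\epsilon(\lambda)|\le\tau+\frac{2A\cosh(b\lambda)}{e^{b\Lambda}-1}. \tag{12}$$

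Take $b=a$. Since $1\le\cosh(a\lambda)\le\cosh(\gamma\lambda/2)$, Lemma 1 applies with $c$ equal to the right side of (7). □

*Proof of Corollary 3:* We have $\tau=2L\sum_{j\ge(n+1)/2}\kappa(jL)$. In case (i), a geometric sum gives

$$\tau\le\frac{4\pi B}{\Lambda}\,\frac{e^{-\pi(n+1)\beta/\Lambda}}{1-e^{-2\pi\beta/\Lambda}}\le\frac{2B}{\beta}\,e^{-\pi\beta n/\Lambda}, \tag{13}$$

where the second step is $\sinh u\ge u$ at $u=\pi\beta/\Lambda$. The chosen period satisfies $a\Lambda=\pi\beta n/\Lambda=\sqrt{\pi a\beta n}$, so (7) gives the claim.

In case (ii), comparison with an integral gives

$$\tau\le2B\int_{(n-1)L/2}^{\infty}\omega^{-\beta}\,d\omega=\frac{2B}{\beta-1}\left(\frac{\pi(n-1)}{\Lambda}\right)^{1-\beta}. \tag{14}$$

For the chosen period this is $O((n/\log n)^{1-\beta})$, while the first term of (7) equals $2A/(n^{\beta-1}-1)$. □

### 6.2 Proofs of the comparison lemmas

*Proof of Lemma 4:* The function $\cosh(\gamma\lambda/2)$ is at least $1$ everywhere, and at least $e^{\gamma\Lambda/4}/2$ for $|\lambda|>\Lambda/2$. So Lemma 1 gives (8). The bound on $\epsilon_0$ is (12) with $b=\alpha$ and $\cosh(\alpha\lambda)\le e^{\alpha\Lambda/2}$.

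For $\epsilon_1$, equations (5) and (11) give respectively

$$|\epsilon(\lambda)|\le|\mathcal K(\lambda)|+\sum_{|j|<n/2}\hat\kappa_j,\qquad |\epsilon(\lambda)|\le\sum_{m\ne0}|\mathcal K(\lambda+m\Lambda)|+\tau.$$

Add these and use (6) at $\lambda=0$. With $P(\lambda)=\sum_m e^{-\alpha|\lambda+m\Lambda|}$, the result is $2|\epsilon(\lambda)|\le AP(\lambda)+AP(0)$. The function $P$ is $\Lambda$-periodic, and it is convex on $[0,\Lambda]$ because each term is an exponential there. Therefore $P(\lambda)\le P(0)=(1+e^{-\alpha\Lambda})/(1-e^{-\alpha\Lambda})$. □

*Proof of Lemma 5:* (i) Lemma 1 gives one inequality. For the other, given $\lambda$, choose $x,y>0$ with $y/x=e^\lambda$ and $x^\gamma+y^\gamma=1$. Since $\epsilon$ is even, (10) shows that the histograms $(x,y)$ and $(y,x)$ have error exactly $|\epsilon(\lambda)|/\cosh(\gamma\lambda/2)$.

(ii) Here $a=\gamma/2$ and $A\ge1$. Let $T$ be any multiple of $\Lambda$ with $e^{aT}\ge2A$. Then $|\mathcal K(T)|\le1/2$ and $\hat{\mathcal K}(T)=\hat{\mathcal K}(0)$, so by (i),

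$$\tfrac12\le\mathcal K(0)-\mathcal K(T)=\epsilon(0)-\epsilon(T)\le2Ee^{aT}. \tag{15}$$

Let $\rho=2A/(e^{a\Lambda}-1)$. Taking $T=\Lambda$ gives $\rho\le4Ae^{-a\Lambda}\le16AE$. Equation (11) at $\lambda=0$ gives $\tau\le E+\rho$. Hence $\rho+\tau\le(1+32A)E$.

(iii) The upper bounds are in Sect. 3.2. For the lower bounds, put $\Lambda_0=2\log(2A)$. If $\Lambda<\Lambda_0$, then some multiple $T$ of $\Lambda$ lies in $[\Lambda_0,2\Lambda_0]$, and (15) gives $E\ge1/(16A^2)$.

If $\Lambda\ge\Lambda_0$, then (ii) bounds $E$ below by a positive constant times $e^{-\Lambda/2}+\tau$. Both spectra decrease on $[0,\infty)$, so

$$\tau\ge2\int_{\pi(n+1)/\Lambda}^\infty\kappa(\omega)\,d\omega.$$

For $\chi^2$, this gives $\tau\ge(2/\pi)e^{-\pi^2(n+1)/\Lambda}$. The exponents $\Lambda/2$ and $\pi^2(n+1)/\Lambda$ have product $\pi^2(n+1)/2$. One of them is therefore at most $\pi\sqrt{(n+1)/2}=\pi\sqrt{n/2}+O(1)$, as required.

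For the intersection kernel, if $\Lambda\le\log n$ then $e^{-\Lambda/2}\ge n^{-1/2}\ge(\log n)/n$. Otherwise $\tau\ge2\int_{\pi(n+1)/\log n}^\infty\kappa(\omega)\,d\omega$, which is of order $(\log n)/n$. □
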